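# FLASH Revisited: Proving Loss Optimality using a Single Secant

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the loss optimality theorem for FLASH, the method of Alam et al. [2023a] for Combined Algorithm Selection and HyperParameter (HP) Optimization (CASH) in Federated Learning (FL). The proof rests on one fact: a convex function with two zeros is nonnegative to the right of them. Two applications of this fact confine all loss projections of an algorithm to one fixed interval, from which the theorem follows. No Taylor expansion or estimate of a first derivative is needed. The argument also lowers the required tolerance from $B+2\sigma+4\sigma/\delta$ to $B/2+2\sigma+4\sigma/\delta$, and sharpens the bound on wasted training data.

## 1 INTRODUCTION

**Motivation.** FLASH selects a learning algorithm and its HPs from data held privately by several clients. It evaluates the candidates on growing fractions of the data and extrapolates their losses linearly to the full dataset. Only candidates whose projection is within a tolerance $\Delta$ of the best one are trained further.

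The main guarantee of FLASH is Theorem 2 of Alam et al. [2023a]. Let $B$ bound the curvature of the true loss curves, let $\sigma$ bound the error of the computed losses, and let $\delta$ be the least spacing of the data fractions. For $\Delta>B+2\sigma+4\sigma/\delta$, the theorem places the training loss of the output within $\sigma$ of the optimum for two variants of FLASH, and within $2\sigma$ for the third. The work lies in showing that the best algorithm is never dropped.

**Proof overview.** The published proof [Alam et al., 2023b] starts from an auxiliary projection along the *tangent* of the true loss curve. FLASH itself extrapolates along a *secant*, so this route must account for three errors: tangent against final loss, secant slope against tangent slope, and noise.

We omit the tangent and subtract the true secant from the true curve. The difference has two zeros, so convexity traps its final value between $0$ and $B/2$. Only the noise in two evaluations remains. The resulting bound does not depend on the round.

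**Summary of contributions.**

- We give a self-contained proof of the loss optimality theorem, common to all three variants and valid under a weaker condition on $\Delta$.
- We deduce from the same lemma that the square-root bound on wasted data in Theorem 3 of Alam et al. [2023a] can be replaced by zero.
- We give examples showing that the new threshold is asymptotically tight, and identifying which notions of training loss the assumptions can control.

## 2 RELATED WORK

**Analysis of FLASH.** The only earlier proof of the theorem known to us is that of Alam et al. [2023b]. Only the opening of that supplement was available to us, so our comparison rests on the tangent projection introduced there and on the statements in the main paper. We use none of their lemmas. Their Theorem 4, which estimates $\sigma$ from the dissimilarity of the client datasets, is a separate result that we neither need nor reprove.

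**Centralized learning curve approaches.** Sabharwal et al. [2016] observed that, under diminishing returns, the line through two points of a learning curve gives an optimistic forecast. Li et al. [2020] apply the same principle to CASH, and Mohr and van Rijn [2021] apply it to values known only up to confidence intervals. This principle is one side of our Lemma 1. FLASH compares forecasts with other forecasts, so we also need a limit on their optimism, which we get by applying the principle a second time.

**Classical tools.** The resulting two-sided estimate is the classical remainder bound for linear interpolation; see Cao et al. [2022] for multivariate versions. We prove the case we need. Our last step is the usual argument for minimizing a uniformly accurate estimate [Shalev-Shwartz and Ben-David, 2014, Chapter 4]. These tools are not new. Our contribution is the direct reduction of the FLASH guarantees to them.

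## 3 CASH FORMULATION IN FL

We use the setting of Alam et al. [2023a]. There is a finite set $\mathcal A$ of algorithms, and each $A\in\mathcal A$ has an HP domain $\Lambda_A$. Client $i$ has weight $\alpha_i$ and holds the part $\mathcal D_i^a$ of a random sample $\mathcal D^a$ containing a fraction $a$ of the training data. For an FL procedure $\mathcal F$ and a loss function $\mathcal L$, the *true training loss* is

$$
\underline\ell(A,a)=\mathbb E_{\mathcal D^a}\min_{\lambda\in\Lambda_A}\sum_i\alpha_i\,\mathcal L\big(\mathcal F(A_\lambda,\mathcal D^a),\mathcal D_i^a\big).
$$

The target is $\ell^*=\min_A\underline\ell(A,1)$. We write $A^*$ for any algorithm attaining it.

## 4 FLASH FRAMEWORK

Fix fractions $0<a_0<\dots<a_M=1$. Given $A$ and $a$, an inner routine, FL-HPO, returns an HP setting together with a *computed training loss* $\ell(A,a)$. The routine has three variants. In $LKBM$ and $RM$, the clients re-evaluate the candidate settings, so $\ell(A,a)$ is the measured loss of the returned setting. In $LBM$, the clients' best settings are merged without re-evaluation, so $\ell(A,a)$ is only an estimate.

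If $u<v$ are the last two fractions at which $A$ was evaluated, its *loss projection* is

$$
LP(A)=(1+t)\,\ell(A,v)-t\,\ell(A,u),\qquad t=\frac{1-v}{v-u}. \tag{1}
$$

This is the value at $1$ of the line through the two observations.

**Algorithm 1** FLASH [Alam et al., 2023a]

1. For $m=0,\dots,M$:
   - If $m<4$, select every algorithm. Otherwise select those with $LP(A)-\min_{A'}LP(A')\le\Delta$.
   - Run FL-HPO on each selected algorithm at fraction $a_m$. If $m\ge1$, update its projection.
2. Among the algorithms selected in round $M$, return the minimizer $A^\dagger$ of $\ell(A,1)$, with its HP setting $\lambda^\dagger$.

Unselected algorithms may either be removed permanently, or keep their old projections and be eligible to return. Our results hold under both conventions.

## 5 THEORETICAL ANALYSIS

We now state the results. Complete proofs are in the Supplementary Material below.

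**Preliminaries.** The assumptions are those of Alam et al. [2023a]. For every algorithm $A$:

- **(A1)** The curve $\underline\ell(A,\cdot)$ is smooth and convex on $[a_0,1]$, with second derivative at most $B$.
- **(A2)** Every evaluation satisfies $|\ell(A,a)-\underline\ell(A,a)|\le\sigma$.

Let $\delta=\min\{a_0,\,a_1-a_0,\dots,a_M-a_{M-1}\}$, and put

$$
\eta=\sigma+\frac{2\sigma}{\delta},\qquad \Delta_0=\frac B2+2\eta=\frac B2+2\sigma+\frac{4\sigma}{\delta}.
$$

**Loss Optimality Analysis.** All projections of an algorithm lie in one interval around its true final loss.

**Lemma 1.** *Every projection of every algorithm $A$ satisfies*

$$
\underline\ell(A,1)-\frac B2-\eta\;\le\;LP(A)\;\le\;\underline\ell(A,1)+\eta .
$$

The interval has length $\Delta_0$, and no algorithm has a lower interval than $A^*$. This gives the main result.

**Theorem 2.** *Let $\Delta\ge\Delta_0$. Under each of $LBM$, $LKBM$ and $RM$, FLASH trains $A^*$ in every round, and*

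$$
|\ell(A^\dagger,1)-\ell^*|\le\sigma,\qquad 0\le\underline\ell(A^\dagger,1)-\ell^*\le2\sigma .
$$

Since $\Delta_0\le B+2\sigma+4\sigma/\delta$, this contains both Lemma 1 and Theorem 2 of Alam et al. [2023a]. For $LKBM$ and $RM$, the value $\ell(A^\dagger,1)$ is the training loss that the pair $(A^\dagger,\lambda^\dagger)$ attains at the clients, and it is within $\sigma$ of $\ell^*$. For $LBM$, that value is an estimate. Any loss that it estimates with error at most $\sigma$, including the true training loss, is within $2\sigma$ of $\ell^*$. Section 6 shows that stronger readings of "training loss" would need further assumptions.

**Training Cost Analysis.** Let $\epsilon_A=\underline\ell(A,1)-\ell^*$.

**Theorem 3.** *For any $\Delta\ge0$, an algorithm with $\epsilon_A>\Delta_0+\Delta$ receives no data in rounds $m\ge4$.*

Under the same condition, Theorem 3 of Alam et al. [2023a] allows a data fraction of up to $\max\{0,\,1-\sqrt{(\epsilon_A-\Delta_0-\Delta)/(B/2)}\}$. For the remaining algorithms we assert only the trivial upper bound of full training.

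## 6 WORST-CASE EVALUATION

The examples in this section are not used in the proofs.

**Impact of the Tolerance Parameter:** Fix $B$ and $\sigma$, not both zero, and take $\delta$ small. Let $M=4$ and $a_m=(m+1)\delta$ for $m\le3$. Consider two algorithms with

$$
\underline\ell(A^*,a)=\ell^*,\qquad \underline\ell(A,a)=\ell^*+2\sigma+\delta+\tfrac B2(1-a)^2 .
$$

At $(a_2,a_3)$, give $A^*$ the errors $(-\sigma,\sigma)$ and give $A$ the errors $(\sigma,-\sigma)$. Let all other errors be zero. After round 3,

$$
LP(A^*)-LP(A)=\tfrac B2(1-3\delta)(1-4\delta)+\frac{4\sigma(1-4\delta)}{\delta}-\delta ,
$$

which is $(1-o(1))\Delta_0$ as $\delta\to0$. With any smaller tolerance, FLASH returns $A$ and both loss bounds fail. So under (A1) and (A2), $\Delta_0$ cannot be replaced by $c\Delta_0$ for any constant $c<1$.

**Impact of the Notion of Loss:** Take two clients of weight $1/2$. Suppose that, at every data fraction, a configuration has loss $p$ when trained at one client and loss $q$ when trained federatedly. Then $B=0$.

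- Take two algorithms with one HP setting each, with $(p,q)=(\sigma,0)$ and $(\sigma-\varepsilon,\,2\sigma-\varepsilon)$, where $0<\varepsilon<\sigma$. Every variant returns the second. Hence the bound $2\sigma$ on the *true* loss is tight, even for $LKBM$ and $RM$.
- Take one algorithm with two HP settings, with $(p,q)=(0,1)$ and $(1,0)$. Then $\sigma=\ell^*=0$, but the returned setting has federated loss $1$.
- Take one algorithm with $p=q=4\lambda(1-\lambda)$ for $\lambda\in[0,1]$. Under $LBM$, the clients may report $\lambda=0$ and $\lambda=1$, each with loss $0$, while the merged setting has loss $1$.

The last two examples show that (A1) and (A2) do not control the loss of *retraining* at $\lambda^\dagger$. If one also assumes that $\ell(A^\dagger,1)$ gives this loss exactly ($LKBM$, $RM$) or to within $\sigma$ ($LBM$), then the first bound of Theorem 2 immediately places it within $\sigma$ or $2\sigma$ of $\ell^*$, respectively.

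## 7 CONCLUSION

We proved the loss optimality of FLASH by comparing each computed secant directly with the true one. The comparison yields a single interval per algorithm, valid in all rounds and for all three FL-HPO variants. The loss guarantee, a smaller tolerance and a sharper training cost bound all follow from that interval.

## SUPPLEMENTARY MATERIAL

**Proof of Lemma 1:** Let $u,v,t$ be as in (1). A convex function $h$ with $h(u)=h(v)=0$ has $h(1)\ge0$, because $0=h(v)\le\frac{v-u}{1-u}\,h(1)$.

Let $f=\underline\ell(A,\cdot)$, and let $s$ be the line that agrees with $f$ at $u$ and $v$. The functions

$$
f(a)-s(a)\qquad\text{and}\qquad \tfrac B2(a-u)(a-v)-\big(f(a)-s(a)\big)
$$

vanish at $u$ and $v$, and are convex by (A1). Both are therefore nonnegative at $1$, which gives

$$
f(1)-\tfrac B2\le s(1)\le f(1).
$$

Finally, $s(1)=(1+t)f(v)-tf(u)$ and $0\le t\le1/\delta$. So (1) and (A2) give $|LP(A)-s(1)|\le(1+2t)\sigma\le\eta$. ∎

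**Proof of Theorem 2:** By Lemma 1, every projection of $A^*$ is at most $\ell^*+\eta$, and every projection of any algorithm is at least $\ell^*-B/2-\eta$. These bounds differ by $\Delta_0\le\Delta$, so $A^*$ passes every selection test and is trained in every round. The choice of $A^\dagger$ and (A2) then give

$$
\ell^*-\sigma\;\le\;\underline\ell(A^\dagger,1)-\sigma\;\le\;\ell(A^\dagger,1)\;\le\;\ell(A^*,1)\;\le\;\ell^*+\sigma .
$$

This chain contains both claimed bounds. ∎

**Proof of Theorem 3:** By Lemma 1, any projections of $A$ and $A^*$ satisfy $LP(A)-LP(A^*)\ge\epsilon_A-\Delta_0>\Delta$. Hence $A$ is not selected in round 4. If removal is permanent, we are done. Otherwise $A^*$ always holds a projection, and the same inequality excludes $A$ from every later round. ∎
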